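# Sharp Stiffness Barriers for Trust Region Rosenbrock Methods in Curved Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosenbrock methods are applied to gradient systems because linear stability places no limit on their time steps. We determine the limit imposed by a curved valley. The potential is $f_0+\kappa U$, where $U\ge0$ vanishes nondegenerately on a manifold and $\kappa$ is large. We consider formulas with one Hessian and $s$ gradient evaluations per step, and steps whose iteration matrix is positive definite. If the potential may not increase, then on one explicit valley every such formula needs $\Omega(\kappa^{1/(2s+1)})$ steps to reach a fixed gradient tolerance, whatever its order and time steps. A new L-stable second order formula with a trust region control attains this exponent on every valley. For constant time steps, with convergence to the limiting trajectory in place of descent, the critical exponent is $1/(s+2)$. The method of Luo, Kelley, Liao and Tam has $s=2$ and can need $\Omega(\kappa^{1/3})$ steps, whereas the optimum for $s=2$ is $\Theta(\kappa^{1/5})$.

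**Keywords:** Rosenbrock method, trust region method, gradient system, stiffness, lower bound.

## 1. Introduction

A stationary point of a function $f$ on $R^n$ can be sought by integrating the gradient system

$$\frac{dx}{dt}=-\nabla f(x),\qquad x(0)=x_0. \tag{1.1}$$

Higham [6] does this with the linearly implicit Euler formula and a trust region rule for the time step. Luo, Kelley, Liao and Tam [11] use an L-stable second order Rosenbrock formula, and prove a global convergence result and local superlinear convergence. Their theorems do not estimate the length of the transient phase. In their experiments the method fails within 700 iterations on just one problem, Powell's badly scaled function, which has a narrow curved valley.

We ask how far a better formula or a better time step control can shorten the passage through such a valley. We take

$$f=f_0+\kappa U,\qquad \kappa\to\infty, \tag{1.2}$$

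where $U\ge 0$ vanishes nondegenerately on a manifold containing $x_0$ (Definition 2.1). A formula may use the Hessian at the current iterate, $s$ gradients, and any fixed number of back-substitutions. As in [11], its iteration matrix must be positive definite. The gradient tolerance is fixed. We obtain three results.

(a) For descent steps, the optimal worst-case number of steps is $\Theta(\kappa^{1/(2s+1)})$. The lower bound holds for all formulas and all choices of time steps on a single valley in $R^{2s+6}$ (Theorem 3.4). The upper bound holds on every valley, for an algorithm that does not know $\kappa$ (Theorem 4.3).

(b) Descent is not the only obstacle. To follow the limiting trajectory of that valley with a constant time step $h$, every formula needs $h=O(\kappa^{-1/(s+2)})$. This exponent cannot be increased (Theorems 3.4 and 4.4).

(c) Ordinary formulas gain nothing from their stages. If the underlying explicit Runge-Kutta tableau has a nonzero subdiagonal and last weight, both lower bounds hold with exponent $1/3$ on a valley in $R^4$ (Theorem 3.5). This covers the formula of [11]. The acceptance tests of [11] also force the exponent $1/3$, for any formula (Proposition 2.2).

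Rosenbrock methods converge uniformly in the stiffness for singularly perturbed systems in standard form [4], although order barriers are known [14]. In (1.2) the stiff directions turn along the trajectory. Beyn and Schropp [1] study Runge-Kutta discretizations of singularly perturbed gradient equations. For stiff mechanical systems, stiffness-dependent step restrictions for Newton-type iterations appear in Lubich [10].

In optimization, the general bound for cubic regularization [13] gives $O(\kappa^{1/2})$ steps on (1.2). Jarre [8] uses the geometry of a curved valley to bound descent paths from below. For least squares problems, geodesic acceleration [16] and its higher order versions [2, 9] bend the step along the valley.

The closest earlier work is that of Brooks [2]. For corrections of order $j$, he gives a heuristic which in our scaling predicts $\kappa^{1/(2j+2)}$ steps. For $j=1,\dots,4$ his measured exponents are about $0.33$, $0.20$, $0.13$ and $0.10$, using $1$, $2$, $5$ and $9$ residual evaluations. These methods use the residual vector and its Jacobian, so they are not Rosenbrock methods for (1.1). We know of no earlier bound on the number of steps that is sharp over all Rosenbrock formulas with a given number of gradients.

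Section 2 describes the class of methods and the new algorithm. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 discusses their scope. Norms are Euclidean and $\kappa$ is always sufficiently large. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the valley, the formula and the tolerance, but not on $\kappa$, the time step or the iterate. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

## 2. Trust region Rosenbrock methods

**Definition 2.1** *A valley consists of $f_0,U\in C^\infty(R^n)$ and a point $x_0$ with the following properties. The sublevel sets of $f_0$ are compact, and $U\ge0$. The floor $M=\{U=0\}$ is a smooth submanifold of positive codimension containing $x_0$. At each point of $M$, the kernel of $\nabla^2U$ is the tangent space. The potential of the valley is (1.2).*

For $\bar x\in M$, let $\Pi$ be the orthogonal projector onto the tangent space, and put $H=\nabla^2U(\bar x)$ and $F(\bar x)=-\Pi\nabla f_0(\bar x)$. The *limiting trajectory* is the solution of $X'=F(X)$, $X(0)=x_0$.

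At the current iterate $x$ we write

$$g=\nabla f(x),\qquad G=\nabla^2f(x),\qquad q(w)=g^Tw+\tfrac12w^TGw.$$

We use the following standard perturbation facts, which are uniform for $\bar x$ in a compact set. Suppose that $\|G/\kappa-H\|\le\eta$ with $\eta$ small. Then $G$ has *soft* eigenvalues of size $O(\kappa\eta)$ and positive *stiff* eigenvalues of order $\kappa$. The projector onto the soft eigenspace is $P=\Pi+O(\eta)$. The inverse of $G/\kappa$ on the stiff eigenspace, extended by zero, is $H^++O(\eta)$, where $H^+$ is the pseudoinverse.

An *$s$-gradient formula* computes a step with time step $h>0$ by

$$Y_1=x,\qquad Y_i=x-h\sum_{j<i}\psi_{ij}(hG)\nabla f(Y_j)\quad(2\le i\le s+1),\qquad x_+=Y_{s+1}. \tag{2.1}$$

The $\psi_{ij}$ are fixed continuous functions on $(-1/\gamma,\infty)$, for some $\gamma>0$, and there are constants $\beta_{ij}$ with

$$z\psi_{ij}(z)=\beta_{ij}+O(1/z)\quad\text{as }z\to\infty. \tag{2.2}$$

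Every Rosenbrock or Rosenbrock-Wanner method [5] with iteration matrix $I+\gamma hG$ and $s$ gradient evaluations has this form. Indeed, eliminating its stage vectors gives polynomials in $1/(1+\gamma z)$ without constant term. Exponential Rosenbrock methods [7] are included as well.

Every step accepted by Algorithm 2.1 of [11] passes three tests:

$$I+\gamma hG\succ0, \tag{2.3}$$

$$f(x_+)\le f(x), \tag{2.4}$$

$$-q(x_+-x)\ge\tau\|g\|\min\{\|x_+-x\|,\ \|g\|/\|G\|\}, \tag{2.5}$$

where $\tau>0$ is fixed. We keep the first two. The next result explains why the third must be given up.

**Proposition 2.2** *Let $f(\xi,y)=(1-\xi)^2+\kappa(y-\xi^2)^2$ and $x_0=(-1,1)$. Any sequence whose steps satisfy (2.4) and (2.5), however computed, needs at least $c\kappa^{1/3}$ steps to reach $\|\nabla f\|\le1/4$. The constant $c$ depends only on $\tau$.*

**Proof.** Put $r=y-\xi^2$, $\Delta=\xi_+-\xi$ and $a=f(x)-f(x_+)\ge0$. Since $f\le4$ at all iterates, we have $|1-\xi|\le2$, $\kappa r^2\le4$ and $\|G\|=O(\kappa)$. Direct expansion gives

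$$-q(x_+-x)=a-\kappa\Delta^2\big(\Delta^2+2(r_+-r)\big), \tag{2.6}$$

and this is nonnegative by (2.5). If $r_+<r$, it follows that

$$\kappa\Delta^4\le2a+4\kappa(r-r_+)^2\le2a+8\kappa(r|r|-r_+|r_+|).$$

If $r_+\ge r$, then (2.6) gives $\kappa\Delta^4\le a$ and $-q(x_+-x)\le a$. In this case

$$\kappa(r_+|r_+|-r|r|)\le\kappa(r_+^2-r^2)+4\kappa|r|\min\{|r|,\ r_+-r\}.$$

The first term on the right is at most $4|\Delta|$ by (2.4). The second is $O(a)$ by (2.5), because $\|g\|\ge2\kappa|r|$ and $r_+-r=O(\|x_+-x\|)$. Hence in both cases

$$\kappa\Delta^4\le C(a+|\Delta|)+8\kappa(r|r|-r_+|r_+|).$$

Summing over $N$ steps gives $\kappa\sum\Delta^4=O(1+L)$, where $L=\sum|\Delta|$. Since $(1,2\xi)\nabla f=-2(1-\xi)$, the tolerance is not met for $-1\le\xi\le0$, so $L\ge1$ at termination. Hölder's inequality $L^4\le N^3\sum\Delta^4$ now gives $N^3\ge c\kappa$. □

There is a second obstacle, which lies in the formula itself. A stage point at distance $h$ along the tangent is about $h^2$ from the floor, so its gradient has size $\kappa h^2$. The normal has turned through an angle of order $h$, so this gradient has a component of size $\kappa h^3$ in the soft eigenspace of $G$. An ordinary formula mistakes that component for a slope of the floor. We filter it out.

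Let $\gamma=1-\sqrt2/2$ and $W=1/(1+\gamma z)$. For an integer $p\ge1$ put

$$\psi(z)=\gamma W+(1-\gamma)W^2,\qquad\chi(z)=\gamma W(1-W)^p.$$

The *filtered formula* is

$$\begin{aligned}&d=-h\psi(hG)g,\qquad Y_2=x+d,\\&Y_{j+1}=Y_j-h\chi(hG)\big(\nabla f(Y_j)-g-Gd\big)\quad(2\le j\le s),\qquad x_+=Y_{s+1}.\end{aligned} \tag{2.7}$$

Here $g+Gd=R(hG)g$, where

$$R(z)=1-z\psi(z)=\frac{1-(\sqrt2-1)z}{(1+\gamma z)^2}.$$

Thus (2.7) is an $s$-gradient formula. It needs one factorization and $2+(s-1)(p+1)$ back-substitutions.

The corrections in (2.7) vanish when $f$ is quadratic, so the formula has the same L-stable stability function as that of [11]. It has order two, since $\psi(z)=1-z/2+O(z^2)$ and, for fixed $f$, the corrections are $O(h^3)$. The corrections are chord steps in the manner of Shamanskii [15], confined by $\chi$ to the stiff eigenspace. As with Fletcher's second order corrections [3], we measure the predicted reduction at the uncorrected step $d$.

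**Algorithm 2.3** ***Filtered trust region Rosenbrock method***

**Step 0: Initialize.** *Choose $s\ge1$, $p\ge2s+1$ and $\varepsilon>0$. Set $x=x_0$ and $h=1$.*

**Step 1: Return to the floor.** *Do the following twice. Attempt a step (2.7) with time step $\|G\|^{-2/3}$, and accept it if (2.3) and (2.4) hold.*

**Step 2: Test for termination.** *Stop if $\|g\|\le\varepsilon$.*

**Step 3: Advance.** *Attempt a step (2.7) with time step $h$. If (2.3) holds and $f(x)-f(x_+)\ge-q(d)/2$, accept it and double $h$. Otherwise keep $x$ and halve $h$. Go to Step 1.*

**Lemma 2.4** *If (2.3) holds and $B=h^{-1}I+\gamma G$, then $-q(d)\ge\frac\gamma3\,g^TB^{-1}g$.*

**Proof.** In an eigenbasis of $hG$, with eigenvalues $z_i$,

$$-q(d)=h\sum_i\psi(z_i)\big(1-\tfrac12z_i\psi(z_i)\big)g_i^2. \tag{2.8}$$

The claim follows from $\psi\ge\gamma W>0$ and

$$z\psi=\frac{(1-W)(\gamma+(1-\gamma)W)}{\gamma}\le\frac1{4\gamma(1-\gamma)}<\frac43.\qquad\square$$

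We also consider formulas used purely as integrators. We say that a formula *follows a valley* with constant time steps $h=h(\kappa)\to0$ if (2.3) holds at every iterate $x_k$ with $kh\le1$, and

$$\max_{kh\le1}\|x_k-X(kh)\|\to0\quad\text{as }\kappa\to\infty.$$

No descent is required in this definition.

## 3. The lower bounds

Write $x=(\xi,y,u,v)\in R\times R^m\times R^m\times R$. For a constant $\Lambda>0$ let

$$V(x)=\frac12\sum_{i=1}^ma_i(\xi)\big(y_i-\varphi_i(\xi)-\Lambda u_iv\big)^2,\qquad f_0(x)=-\xi+\omega(\|x-x_0\|). \tag{3.1}$$

Here $x_0=(0,\varphi(0),0,0)$. The function $\omega\ge0$ is smooth, vanishes on $[0,1]$, and satisfies $\omega(t)=2t$ for $t\ge2$. Thus $f_0\ge-\xi$, $f_0$ is coercive, and $\nabla f_0$ is bounded. We use two valleys of this form.

- The *parabolic valley* has $m=1$, $a_1=1$, $\varphi_1=\xi^2$ and $U=V$.
- The *hyperbolic valley* has $m=s+2$, $a_i=i+1+\tanh\xi$, $\varphi_i=1/a_i$ and $U=\Theta(V)$. Here $\Theta$ is smooth and nondecreasing, $\Theta(t)=t$ for $t\le1$, and $\Theta$ is constant for $t\ge2$.

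Both potentials are even in $(u,v)$. Therefore, at points of $E=\{u=0,\ v=0\}$, the gradient lies in $E$ and the Hessian leaves $E$ invariant. All iterates and stages remain in $E$, and we write them as $(\xi,y)$. Put

$$A=\operatorname{diag}(a_i(\xi)),\qquad r=A(y-\varphi(\xi)),\qquad S=\{x\in E:\ |\xi|\le\tfrac12,\ \|r\|\le r_0\}.$$

On $S$ we have $\|\varphi'\|<1.1$. We fix $r_0>0$ so small that $f_0=-\xi$ and $U=V$ near $S$, and that the perturbation facts of Section 2 apply within $E$. On $S$,

$$\nabla_yf=\kappa r,\qquad\partial_\xi f=-1-\kappa r^T\varphi'+O(\kappa\|r\|^2).$$

These cannot both have norm at most $1/4$. Hence

$$\|\nabla f\|>1/4\quad\text{on }S. \tag{3.2}$$

For $x\in S$ take $\bar x=(\xi,\varphi(\xi))$. Within $E$ we have $H=J^TAJ$ with $J=(-\varphi',I)$, and $G/\kappa=H+O(\|r\|)$. The kernel of $H$ is spanned by the unit vector $\bar e$ in the direction $(1,\varphi')$. So $G$ has one soft eigenvalue $\mu$ in $E$, with a unit eigenvector $e$, and

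$$|\mu|\le C_0\kappa\|r\|,\qquad e=\bar e+O(\|r\|). \tag{3.3}$$

The restriction of $f$ to $E$ does not depend on $\Lambda$, and neither does $C_0$. We fix $\Lambda\ge2C_0$.

**Lemma 3.1** *If $x\in S$ and (2.3) holds, then $h\kappa\|r\|<1/(\gamma\Lambda)$ and $|h\mu|\le C_0/(\gamma\Lambda)\le1/(2\gamma)$.*

**Proof.** The $(u,v)$ block of $G$ is $-\kappa\Lambda\begin{pmatrix}0&r\\r^T&0\end{pmatrix}$, which has the eigenvalue $-\kappa\Lambda\|r\|$. Apply (2.3) and then (3.3). □

It follows from this lemma and (2.2) that $h\psi_{ij}(hG)$ is $O(h)$ on $e$ and $O(1/\kappa)$ on the stiff eigenspace. We first treat small time steps.

**Lemma 3.2** *Fix $K\geq 1$. In either valley, let $x\in S$ with $\|r\|=O(\kappa^{-1/2})$. If (2.3) holds and $h\le K\kappa^{-1/3}$, then $x_+-x=O(\kappa^{-1/3})$, with a constant depending on $K$.*

**Proof.** Put $\delta=\kappa^{-1/3}$ and $b=\|r\|+\delta^2$. We show by induction that $Y_i-x$ has soft part $O(\delta)$ and stiff part $O(b)$.

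If this holds for $Y_j$, then $Y_j$ is within $O(b)$ of a floor point whose unit tangent is $e+O(\delta)$. Hence $\nabla U(Y_j)=O(b)$ and $e^T\nabla U(Y_j)=O(b\delta)$. The contribution of $Y_j$ to a later stage therefore has stiff part $O(b+1/\kappa)=O(b)$ and soft part $O(h+h\kappa b\delta)$. The latter is $O(\delta)$, since $h\kappa b=O(1)$ by Lemma 3.1. □

The next lemma is the main step. It adapts the Krylov subspace argument for linear equations [12]. Wherever the stages are placed along the valley, each gradient contributes only one more power of $A^{-1}$, and no bounded number of powers represents the floor exactly.

**Lemma 3.3** *In the hyperbolic valley, let $x\in S$ and $h\kappa\ge1$. Suppose that (2.3) holds and that $x_+$ lies in a fixed bounded set. Then*

$$|\xi_+-\xi|^{s+1}=O(\|r_+\|+\delta),\qquad\text{where }\ \delta=\|r\|+\frac1{h\kappa}+\frac1\kappa. \tag{3.4}$$

**Proof.** Throughout the proof, $A$, $H$ and $\varphi'$ are evaluated at the current $\xi$. Let $\mathbf 1=(1,\dots,1)^T$ and

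$$\mathcal K_l=R\times\operatorname{span}\{A^{-1}\mathbf 1,\dots,A^{-l}\mathbf 1\}\subset E.$$

Then $\bar x\in\mathcal K_1$. Also $\bar e\in\mathcal K_2$, because $\varphi'$ is a multiple of $A^{-2}\mathbf 1$. We first show that

$$H^+\nabla U(Z)\in\mathcal K_{l+1}\quad\text{for all }Z\in\mathcal K_l,\ l\ge2. \tag{3.5}$$

Let $Z=(\tilde\xi,\tilde y)$ and $w=\nabla U(Z)$. Then $w_y$ is a scalar multiple of $(A+\tilde\sigma I)\tilde y-\mathbf 1$, where $\tilde\sigma=\tanh\tilde\xi-\tanh\xi$. The vector $z=H^+w$ satisfies $Hz=w-(\bar e^Tw)\bar e$. The $y$ rows of this equation give

$$z_y=z_\xi\varphi'+A^{-1}w_y-(\bar e^Tw)A^{-1}\bar e_y.$$

Each term lies in the span of $A^{-1}\mathbf 1,\dots,A^{-l-1}\mathbf 1$, which proves (3.5).

Next, (2.2) and the perturbation facts give

$$h\psi_{ij}(hG)=h\psi_{ij}(h\mu)ee^T+\kappa^{-1}\big(\beta_{ij}H^++O(\delta)\big)\quad\text{on }E.$$

On all of $E$, the map $\nabla U$ is bounded and Lipschitz, and it vanishes when $\|y\|$ exceeds a fixed constant. Also $\nabla f_0$ is bounded, $\nabla U(x)=O(\delta)$ and $x=\bar x+O(\delta)$. Hence there are real numbers $T_i$, possibly very large, such that

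$$Y_i=\bar x+T_ie-\sum_{2\le j<i}\beta_{ij}H^+\nabla U(Y_j)+O(\delta). \tag{3.6}$$

We claim that, for $i\ge2$, $Y_i$ is within $O(\delta)$ of $\mathcal K_i$ whenever its $y$ part is bounded by a fixed constant. In that case (3.6) gives $T_i=O(1)$, because $\|e_y\|\ge c$ when $r_0$ is small. So $T_ie=T_i\bar e+O(\delta)$. For each $2\le j<i$, either $\nabla U(Y_j)=0$, or the induction hypothesis applies to $Y_j$. In both cases, (3.5) and the Lipschitz property show that $H^+\nabla U(Y_j)$ is within $O(\delta)$ of $\mathcal K_{j+1}\subset\mathcal K_i$. This proves the claim.

In particular, $y_+=\sum_{l=1}^{s+1}b_lA^{-l}\mathbf 1+O(\delta)$ for some numbers $b_l$. Put $\sigma=\tanh\xi_+-\tanh\xi$, which we may assume is nonzero. The $i$th entry of $r_+=(A+\sigma I)y_+-\mathbf 1$ is $Q(1/a_i)+O(\delta)$, where

$$Q(t)=(1+\sigma t)\sum_{l=1}^{s+1}b_lt^{l-1}-1.$$

This polynomial has degree at most $s+1$, and $Q(-1/\sigma)=-1$. The $s+2$ nodes $1/a_i\in(0,1)$ are uniformly separated, and $|\sigma|\le2$. Lagrange interpolation therefore gives

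$$1\le C|\sigma|^{-(s+1)}\max_i|Q(1/a_i)|.$$

Finally, $|\sigma|\asymp|\xi_+-\xi|$ on bounded sets, and (3.4) follows. □

**Theorem 3.4** *On the hyperbolic valley, every $s$-gradient formula has the following properties.*

*(i) If the accepted steps satisfy (2.3) and (2.4), then at least $c\kappa^{1/(2s+1)}$ of them are needed to reach $\|\nabla f\|\le1/4$, for any choice of time steps.*

*(ii) If the formula follows the valley with constant time steps $h(\kappa)$, then $h=O(\kappa^{-1/(s+2)})$.*

**Proof.** (i) Since $f\le f(x_0)=0$, all iterates lie in the compact set $\{f_0\le0\}$ and satisfy $U=O(1/\kappa)$. Hence $U=V\asymp\|r\|^2$ at every iterate, and the iterates lie in $S$ while $|\xi|\le1/2$. By (3.2), it suffices to show that a step from $x\in S$ has $\Delta=\xi_+-\xi=O(\kappa^{-1/(2s+1)})$.

For $h\le\kappa^{-1/3}$ this follows from Lemma 3.2. For larger $h$, Lemma 3.1 gives $\delta=O(\kappa^{-2/3})$ in (3.4). By (2.4) and $f_0(x_+)\ge-\xi_+$,

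$$\kappa U(x_+)\le\kappa U(x)+|\Delta|\le C\kappa^{-1/3}+|\Delta|.$$

Lemma 3.3 now yields

$$\kappa|\Delta|^{2s+2}=O(|\Delta|+\kappa^{-1/3}).$$

So either $|\Delta|\le\kappa^{-1/3}$ or $\kappa|\Delta|^{2s+1}=O(1)$, as required.

(ii) We may assume $h\kappa\ge1$. For $t\le1/2$, the limiting trajectory has $\xi'=1/(1+\|\varphi'\|^2)\in[1/3,1]$. Thus the iterates with $kh\le1/3$ lie in $S$, and their total advance in $\xi$ is at least $c$. By Lemma 3.1 they satisfy $\|r\|=O(1/(h\kappa))$. By Lemma 3.3, each step between them advances $\xi$ by $O((h\kappa)^{-1/(s+1)})$. Therefore $c\le Ch^{-1}(h\kappa)^{-1/(s+1)}$, that is, $\kappa h^{s+2}=O(1)$. □

The numbers $\psi_{ij}(0)$ form the explicit Runge-Kutta tableau underlying (2.1). The next theorem shows that a formula can improve on the exponent $1/3$ only if this tableau is degenerate, as it is in (2.7) for $s\ge2$. For the formula of [11], $\psi_{21}(0)=(\sqrt2-1)/2$ and $\psi_{32}(0)=1$.

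**Theorem 3.5** *Suppose that $\psi_{i+1,i}(0)\ne0$ for $1\le i\le s$. Then on the parabolic valley, with $\Lambda$ large enough for the formula, both statements of Theorem 3.4 hold with exponent $1/3$.*

**Proof.** By Lemma 3.1 we can choose $\Lambda$ so that (2.3) implies $|\psi_{i+1,i}(h\mu)|\ge c$ for all $i$. Consider a step from $x\in S$ that satisfies (2.3) and has $\theta=\kappa h^3>K^3$. In this proof the constants do not depend on $K$, and $o(1)$ denotes a quantity that is uniformly small when $K$ and $\kappa$ are large. Lemma 3.1 gives $|r|=O(1/(h\kappa))$, so

$$|r|+1/\kappa=o(\min\{h,h^2\}).$$

Write $Y_i-x=T_ie+N_i$ with $N_i\perp e$. We prove by induction that

$$|T_2|\asymp h,\qquad|T_i|\asymp h\kappa|T_{i-1}|^3\ \ (i\ge3),\qquad\|N_i\|=o(\min\{|T_i|,T_i^2\}). \tag{3.7}$$

On $E$ we have $U=r^2/2$, and $e^T\nabla r=O(|r|)$ at $x$. Hence $e^Tg=-e_\xi+O(\kappa r^2)=-e_\xi+o(1)$, where $e_\xi\ge c$. Also $N_2=O(|r|+1/\kappa)$. This proves the case $i=2$.

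Assume (3.7) up to $i$. Then $|T_i|\ge ch$, and the ratios $|T_j/T_{j-1}|$ for $3\le j\le i$ are at least $c\theta$. The $\xi$ component of $Y_i-x$ is $\Delta_i=e_\xi T_i(1+o(1))$, and

$$r(Y_i)=r+\nabla r^T(Y_i-x)-\Delta_i^2=-\Delta_i^2(1+o(1)). \tag{3.8}$$

Since $\nabla U(Y_i)=r(Y_i)\big(\nabla r-(2\Delta_i,0)\big)$ and $\kappa|T_i|^3\ge c\theta$, we get

$$|e^T\nabla f(Y_i)|\asymp\kappa|T_i|^3,\qquad\|\nabla f(Y_i)\|=O\big(\kappa(T_i^2+|T_i|^3)\big).$$

The term $j=i$ in (2.1) therefore dominates the soft part of $Y_{i+1}-x$. This gives $|T_{i+1}|\asymp h\kappa|T_i|^3$. Moreover $N_{i+1}=O(T_i^2+|T_i|^3)$, so

$$\frac{\|N_{i+1}\|}{|T_{i+1}|}=O\Big(\frac1{h^2\kappa}+\frac1{h\kappa}\Big),\qquad\frac{\|N_{i+1}\|}{T_{i+1}^2}=O\Big(\frac1{\theta^2}+\frac1{h^2\kappa}\Big).$$

Both are $o(1)$, and the induction is complete.

Equation (3.8) now applies to $x_+$. With $\Delta=\xi_+-\xi$, it gives $|r_+|\asymp\Delta^2$, where $|\Delta|\ge ch$. For large $K$,

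$$f(x_+)-f(x)\ge\tfrac\kappa2(r_+^2-r^2)-|\Delta|\ge(c\theta-1)|\Delta|-Ch/\theta>0.$$

Fix such a $K$. Every descent step from $S$ then has $h\le K\kappa^{-1/3}$, and Lemma 3.2 and (3.2) give (i).

For (ii), suppose $h>K\kappa^{-1/3}$. The first step ends at a point of $S$ with $|r_+|\ge ch^2$. Lemma 3.1 at that point gives $\kappa h^3=O(1)$. □

## 4. The convergence analysis

We now analyze the filtered formula on an arbitrary valley. All points considered lie in a fixed compact set and near $M$. Let $\bar x$ be the point of $M$ nearest to $x$, and put $D=\|x-\bar x\|$. Then $U(x)\asymp D^2$, $\|\nabla U(x)\|\asymp D$ and

$$g=\nabla f_0(x)+\kappa H(x-\bar x)+O(\kappa D^2),\qquad G/\kappa=H+O(D+1/\kappa). \tag{4.1}$$

Since $\Pi H=0$ and $P=\Pi+O(D+1/\kappa)$, it follows that

$$Pg=-F(\bar x)+O(D+1/\kappa+\kappa D^2). \tag{4.2}$$

**Lemma 4.1** *Put $\zeta=h(1+\kappa D)$. If $\kappa h^2\ge1$ and $\kappa\zeta^p\le1$, then (2.3) holds and*

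$$x_+=\bar x+hF(\bar x)+O(h\zeta),\qquad\operatorname{dist}(x_+,M)=O(h^{s+1}+1/\kappa). \tag{4.3}$$

**Proof.** The hypotheses give $h\le\zeta\to0$, $D\le h\zeta$ and $\kappa D^2\le\zeta^2$. The soft eigenvalues of $hG$ are $O(\zeta)$, so (2.3) holds. The stiff ones are at least $ch\kappa\ge c/h$.

Both $z\psi(z)$ and $z\chi(z)$ are $1+O(1/z)$ at infinity, and $\chi(z)=O(|z|^p)$ at zero. Since $\kappa h\zeta^p\le h$, we obtain

$$\kappa h\psi(hG)(I-P)=H^++O(h),\qquad\kappa h\chi(hG)=H^++O(h). \tag{4.4}$$

By (4.1), (4.2) and (4.4),

$$(I-P)d=-(x-\bar x)+O(h^2),\qquad Pd=hF(\bar x)+O(h\zeta).$$

Thus $Y_2=\bar x+Pd+O(h^2)$. The vector $Pd$ has length $O(h)$ and is tangent to $M$ at $\bar x$ up to $O(h^2)$. Hence $\operatorname{dist}(Y_2,M)=O(h^2)$. Also

$$g+Gd=R(hG)g=O\big(\|Pg\|+\|g\|/(h\kappa)\big)=O(1).$$

Suppose that $Y_j=Y_2+O(h^2)$. Let $\bar Y_j$ be its nearest point on $M$, and put $D_j=\|Y_j-\bar Y_j\|=O(h^2)$. The tangent projector and the Hessian of $U$ at $\bar Y_j$ differ from $\Pi$ and $H$ by $O(h)$. Since $H^+H=I-\Pi$,

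$$H^+\nabla U(Y_j)=Y_j-\bar Y_j+O(hD_j).$$

By (2.7) and (4.4),

$$Y_{j+1}=Y_j-\big(H^++O(h)\big)\big(\nabla U(Y_j)+O(1/\kappa)\big)=\bar Y_j+O(hD_j+1/\kappa).$$

So $Y_{j+1}=Y_2+O(h^2)$ and $D_{j+1}=O(hD_j+1/\kappa)$. After $s-1$ corrections we obtain (4.3). □

**Lemma 4.2** *Suppose that Step 1 of Algorithm 2.3 starts at a point with $f\le f(x_0)$. Then both of its steps are accepted, and it ends at a point with*

$$g=-F(\bar x)+O(\kappa^{-1/6}),\qquad D=O(1/\kappa). \tag{4.5}$$

**Proof.** Consider one of the two steps, and write $h=\|G\|^{-2/3}$ for its time step. From $f\le f(x_0)$ we get $D=O(\kappa^{-1/2})$. Thus $h\asymp\kappa^{-2/3}$, $g=O(\kappa^{1/2})$ and, by (4.2), $Pg=O(1)$.

The soft eigenvalues of $hG$ are $O(\kappa^{-1/6})$ and the stiff ones are of order $\kappa^{1/3}$. So $B=h^{-1}I+\gamma G\succeq I/(2h)$, and (2.3) holds. Moreover,

$$\|d\|\asymp\|B^{-1}g\|=O(h+\|g\|/\kappa),\qquad h\kappa\|d\|=O(\kappa^{-1/6}). \tag{4.6}$$

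Lemma 2.4 then gives $-q(d)\ge c\|d\|^2/h$.

Put $w_j=Y_j-Y_2$. By Taylor's theorem,

$$\nabla f(Y_j)-g-Gd=Gw_j+O(\kappa\|d+w_j\|^2).$$

The matrices $GB^{-1}$ and $hB\chi(hG)$ are bounded. Induction from $w_2=0$, using (4.6), shows that $Bw_j$ and $Gw_j$ are $O(\kappa\|d\|^2)$ and that $\|w_j\|\le\|d\|$. With $w=w_{s+1}$ we have

$$\begin{aligned}f(x_+)-f(x)&=q(d)+\big(R(hG)B^{-1}g\big)^TBw+\tfrac12w^TGw+O(\kappa\|d\|^3)\\&\le-c\|d\|^2/h+O(\kappa\|d\|^3).\end{aligned}$$

This is nonpositive by (4.6), so the step is accepted. The new gradient is

$$\nabla f(x_+)=R(hG)g+O(\kappa\|d\|^2)=Pg+O\big(\kappa^{-1/6}+\kappa^{-1/3}\|g\|\big). \tag{4.7}$$

Note that $D=O((1+\|g\|)/\kappa)$ at every iterate. After the first step, (4.7) gives $g=O(\kappa^{1/6})$, and so $D=O(\kappa^{-5/6})$. Apply (4.2) and (4.7) to the second step, which has length $O(\kappa^{-1/2})$. This gives the first estimate in (4.5), and the second follows from it. □

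**Theorem 4.3** *For every valley and every fixed $\varepsilon>0$, Algorithm 2.3 stops after $O(\kappa^{1/(2s+1)})$ attempted steps.*

**Proof.** Accepted steps do not increase $f$, by Lemma 2.4. So (4.5) holds and $\|g\|>\varepsilon$ whenever Step 3 begins.

Let $h_*$ be the largest power of two not exceeding $\theta\kappa^{-1/(2s+1)}$, where $\theta\in(0,1)$ is a small constant. Suppose that $h=h_*$ in Step 3. Then $\zeta=O(h)$, and Lemma 4.1 applies for small $\theta$ because $p\ge2s+1$. Its constants do not depend on $\theta$. Using (4.3) and (4.5), we get

$$\begin{aligned}f(x)-f(x_+)&\ge f_0(x)-f_0(x_+)-\kappa U(x_+)\\&\ge h\|F(\bar x)\|^2-C(h^2+\kappa h^{2s+2})\\&\ge h\big(\|g\|^2-C\theta^{2s+1}-o(1)\big)\end{aligned}$$

as $\kappa\to\infty$. The weights $\psi(1-z\psi/2)$ in (2.8) are at most $1$ at stiff eigenvalues and are $1+O(h)$ at soft ones. Thus $-q(d)\le h\|g\|^2(1+O(h))$. If $C\theta^{2s+1}\le\varepsilon^2/4$, the step is accepted. Consequently $h$ never falls below $h_*$.

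At every step accepted in Step 3, the soft eigenvalues of $G$ are $O(1)$, and $\|Pg\|\ge\varepsilon/2$ by (4.2) and (4.5). By Lemma 2.4, such a step decreases $f$ by at least

$$\frac\gamma6\cdot\frac{\|Pg\|^2}{h_*^{-1}+C}\ge c\,h_*.$$

The total decrease is at most $f_0(x_0)-\min f_0$, so Step 3 accepts $O(1/h_*)$ steps. The number of its rejections exceeds the number of its acceptances by at most $\log_2(1/h_*)$. Each cycle attempts at most three steps, and the theorem follows. □

**Theorem 4.4** *Let $1/(s+2)<\alpha\le1/2$, put $b=\min\{\alpha,\ (s+2)\alpha-1\}$, and take $p>1/b$. Then the filtered formula follows every valley with constant time steps $h=\kappa^{-\alpha}$, and*

$$\max_{kh\le1}\|x_k-X(kh)\|=O(\kappa^{-b}).$$

**Proof.** We work in a fixed compact neighborhood of $X([0,1])$. The hypotheses of Lemma 4.1 hold at $x_0$. If they hold at $x_k$, then (4.3) shows that at $x_{k+1}$

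$$\zeta\le C(h+\kappa h^{s+2})\le2C\kappa^{-b},$$

with $C$ independent of $k$. Since $pb>1$, they hold at $x_{k+1}$ too. So, as long as the iterates remain in the neighborhood, (2.3) holds, $x_k-\bar x_k=O(h^2)$, and

$$\bar x_{k+1}=\bar x_k+hF(\bar x_k)+O(h\kappa^{-b}).$$

The field $F$ is Lipschitz on compact subsets of $M$. The discrete Gronwall inequality gives the stated error, which also keeps the iterates in the neighborhood. □

## 5. Final remarks

Under the tests (2.3) and (2.4), the best possible dependence on the stiffness is determined by the number of gradients per Hessian. Higher order and additional back-substitutions cannot improve on the exponent $1/(2s+1)$. With the two gradients and one factorization used in [11], Algorithm 2.3 attains the optimal exponent $1/5$, using eight back-substitutions per step instead of two.

Relaxing descent does not remove the barrier. If (2.4) is replaced by $f(x_+)\le f(x_0)$, we still have $r_+=O(\kappa^{-1/2})$. The proof of Theorem 3.4(i) then gives a lower bound of $c\kappa^{1/(2s+2)}$ steps.

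The bounds of Section 3 concern formulas of the form (2.1) under the test (2.3). They do not cover methods that evaluate Hessians at stage points, reuse gradients from earlier steps, or have separate access to $f_0$ and $U$. All results are asymptotic in $\kappa$ for fixed $s$, and Algorithm 2.3 has not been tested numerically. Its large changes of time step are not allowed by the update rule of [11], and the optimal exponent under that rule without the test (2.5) is left open.
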